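# Near-Optimal Strategies with Bounded Memory in Weighted Limit Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to play a weighted limit game with nonnegative weights within a given factor of the optimum from all vertices at once. For Büchi specifications and memory that reads vertices, the best factor that $m$ memory states guarantee in every arena is exactly $(m+1)^{1+1/m}/m$. For specifications given by a deterministic finite automaton with $s$ states, this factor takes between $m(s-1)$ and $ms$ memory states in the worst case. If the memory reads edges instead, the worst-case number of states for the factor $1+\varepsilon$ drops from $\Theta(s\varepsilon^{-1}\log\varepsilon^{-1})$ to $\Theta(s\varepsilon^{-1})$.

## 1 Introduction

Many controllers have to complete a task over and over, and the quality of such a controller is the longest time, or the largest cost, between two completions. Murano, Rubin, and Zimmermann [9] model the synthesis of these controllers by weighted limit games. A weighted graph describes the interaction with the environment, and a deterministic finite automaton (DFA) recognizes the histories that end with a completion. They prove that there is always a finite-state strategy that is optimal from every vertex.

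Being optimal from every vertex is expensive. With $n$ vertices and a DFA with $s$ states, it may take $n(s-1)$ memory states [9], although $s$ states suffice to win. The reason is that a quick completion may lead to a region where all later completions are slow. Whether this is acceptable depends on where the play began. Thus, the memory grows with the graph, which is usually by far the largest part of the input.

We ask how much quality is lost if the memory is not allowed to grow with the graph. Call a strategy *$\alpha$-optimal* if, from every vertex, its value is at most $\alpha$ times the optimal one. It is not evident that bounded memory guarantees any constant factor. For closely related games with counters, it does not [6]. For limit games, the answer is given by the numbers

$$\alpha_m=\frac{(m+1)^{1+1/m}}{m},\qquad \alpha_1=4,\quad \alpha_2\approx 2.598,\quad \alpha_3\approx 2.117,\quad \alpha_4\approx 1.869.$$

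All weights are nonnegative integers, and memory structures read vertices, as in [9], unless we say otherwise. We obtain the following results.

1. Every game has an $\alpha_m$-optimal strategy of size $ms$, computable in time polynomial in $m$ and the size of the game. For Büchi specifications, size $m$ suffices.

2. Every factor below $\alpha_m$ requires size $(m+1)(s-1)$ in some game in which all weights are $1$. For Büchi specifications, $\alpha_m$ is therefore the exact worst-case factor for $m$ memory states.

3. In particular, positional strategies lose exactly a factor of four for Büchi specifications. This remains so in arenas without an opponent.

4. If the memory reads edges, then $\Theta(s/\varepsilon)$ states are sufficient for the factor $1+\varepsilon$, and in general necessary. So the two usual definitions of memory differ here by a factor of order $\log(1/\varepsilon)$.

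5. The upper bounds on the memory also hold in infinite arenas, where optimal strategies may need infinite memory.

The numbers $\alpha_m$ are known from the scheduling of contract algorithms on $m$ processors [1, 8], and the first result uses the geometric sequence that is optimal there. The resulting strategy merely picks one of $m$ positional strategies for the product of the graph and the DFA, and never revises this choice. Our main task is to show that, in the worst case, updating a memory that reads vertices does no better, while updating a memory that reads edges does.

## 2 Definitions

We write $\mathbb N$ for the nonnegative integers and let $\min\emptyset=\infty$.

**Weighted Limit Games.** An arena $\mathcal A=(V,V_0,V_1,E,w,c)$ is a directed graph $(V,E)$ without dead ends, with a partition of $V$ into the vertices of Player 0 and of Player 1, weights $w\colon E\to\mathbb N$, and a coloring $c\colon V\to C$. Arenas are finite except in Section 4 and in one auxiliary construction. A play is an infinite path. The weight of a finite path is the sum of its edge weights.

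A (regular weighted limit) game consists of an arena and a DFA $\mathfrak A=(Q,C,q_I,\delta,Q_F)$ that rejects the empty word. A play prefix is *accepted* if $\mathfrak A$ accepts its color sequence. The value of a play $\rho=v_0v_1v_2\cdots$ is

$$\mathrm{val}(\rho)=\sup_{j\in\mathbb N}\ \min\{w(v_j\cdots v_{j'})\mid j'>j \text{ and } v_0\cdots v_{j'} \text{ is accepted}\}.$$

Cutting $\rho$ at every positive position at which an accepted prefix ends divides it into *blocks*. If there are infinitely many accepted prefixes, then $\mathrm{val}(\rho)$ is the supremum of the block weights. Otherwise it is $\infty$.

A strategy $\sigma$ for Player 0 assigns a successor to each play prefix ending in $V_0$. Let $\mathrm{val}(\sigma,v)$ be the supremum of the values of the plays from $v$ that are consistent with $\sigma$, and let $\mathrm{val}(v)=\min_\sigma\mathrm{val}(\sigma,v)$. For $\alpha\ge1$, the strategy $\sigma$ is *$\alpha$-optimal* if $\mathrm{val}(\sigma,v)\le\alpha\cdot\mathrm{val}(v)$ for all $v\in V$. It is *optimal* if it is $1$-optimal.

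**Memory Structures.** A memory structure $(M,\mathrm{init},\mathrm{upd})$ has a finite set $M$ of states and functions $\mathrm{init}\colon V\to M$ and $\mathrm{upd}\colon M\times V\to M$. Along a play, its states are $\mu_0=\mathrm{init}(v_0)$ and $\mu_{j+1}=\mathrm{upd}(\mu_j,v_{j+1})$. Together with a function $\mathrm{Nxt}\colon V_0\times M\to V$ that selects successors, it implements the strategy that moves from $v_j$ to $\mathrm{Nxt}(v_j,\mu_j)$. The *size* of this strategy is $|M|$.

An *edge-reading* strategy is defined in the same way, but with $\mathrm{upd}\colon M\times E\to M$ and $\mu_{j+1}=\mathrm{upd}(\mu_j,(v_j,v_{j+1}))$.

Strategies of size one are *positional*. A positional strategy $\sigma$ *allows* the edge $(v,v')$ if $v\in V_1$ or $v'=\sigma(v)$.

**Büchi Games and Products.** In a *Büchi game*, a prefix is accepted if and only if it ends in a given set $F$ of vertices. A DFA with two states suffices for this.

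The *product* of a game is the Büchi game with vertices $V\times Q$ and $F=V\times Q_F$. For each $(v,v')\in E$ and $q\in Q$, it has an edge of weight $w(v,v')$ from $(v,q)$ to $(v',\delta(q,c(v')))$. The owner of $(v,q)$ is that of $v$. Plays from $v$ correspond bijectively to plays from $(v,\delta(q_I,c(v)))$, and corresponding plays have the same value. Storing the state of $\mathfrak A$ in the memory therefore gives the following.

**Remark 1.** An $\alpha$-optimal strategy of size $m$ for the product yields one of size $m|Q|$ for the original game. The same holds for edge-reading strategies.

## 3 Near-Optimal Strategies

We begin with a simplified version of the game that shows in [9, Example 5] that optimal strategies need memory.

**Example 1.** Player 0 owns all of the vertices $v_0,\dots,v_{n-1},t,z_0,\dots,z_{n-1}$, and $F$ consists of the $z_i$. There are edges $v_j\to t$ of weight $2j$, edges $t\to z_i$ of weight $n-i$, and loops at $z_i$ of weight $n+i$. The play from $v_j$ that ends in $z_i$ has value

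$$\max\{2j+n-i,\ n+i\}=n+j+|i-j|.$$

So $\mathrm{val}(v_j)=n+j$, and an optimal strategy has to remember $j$.

The sequence $\alpha_m$ decreases strictly to $1$. For $\alpha>1$, let $m(\alpha)$ be the least $m\ge1$ with $\alpha_m\le\alpha$. Since $\ln\alpha_m=\ln(m+1)/m+\ln(1+1/m)$, we have $m(1+\varepsilon)\sim\varepsilon^{-1}\ln\varepsilon^{-1}$ as $\varepsilon\to0$.

**Theorem 1.** *Let $\alpha>1$ and $s\ge2$.*

1. *Every game whose DFA has $s$ states has an $\alpha$-optimal strategy of size $m(\alpha)\cdot s$. It can be computed in time polynomial in $m(\alpha)$ and the size of the game.*
2. *There is a game whose DFA has $s$ states, and whose weights all equal $1$, that has no $\alpha$-optimal strategy of size less than $m(\alpha)\cdot(s-1)$.*
3. *For Büchi games, size $m(\alpha)$ is sufficient and in general necessary.*

For positional strategies, the lower bound does not depend on Player 1.

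**Theorem 2.** *For every $\alpha$ with $1\le\alpha<4$, there is a Büchi game with $V_1=\emptyset$ that has no positional $\alpha$-optimal strategy.*

Finally, reading edges saves a logarithmic factor.

**Theorem 3.** *Let $0<\varepsilon\le1/2$ and $s\ge2$. Every game whose DFA has $s$ states has a $(1+\varepsilon)$-optimal edge-reading strategy of size at most $60s/\varepsilon$. Some such game has none of size less than $\lfloor 1/(2\varepsilon)\rfloor(s-1)$.*

Subsection 3.1 provides the building blocks for both upper bounds. Theorem 1 is proven in Subsections 3.2 and 3.3, Theorem 2 in Subsection 3.4, and Theorem 3 in Subsection 3.5.

### 3.1 Strategies for a Fixed Threshold

Fix a Büchi game and a real number $k\ge0$, and let $F_k=\{f\in F\mid \mathrm{val}(f)\le k\}$. Let $d_k(v)$ be the least $n\in\mathbb N$ such that Player 0 can force the play from $v$ to reach $F_k$, after at least one move, with weight at most $n$. If there is no such $n$, then $d_k(v)=\infty$.

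The next lemma collects standard facts (cf. [9, Section 3.1] and [3, Proposition 1]). We give a proof that does not use finiteness of the arena.

**Lemma 1.** *We have $\mathrm{val}(v)\le k$ if and only if $d_k(v)\le k$. Moreover, there is a positional strategy $\sigma_k$ such that the following holds for every $v$ with $d_k(v)<\infty$ and every edge $(v,v')$ allowed by $\sigma_k$.*

1. *Every play from $v$ consistent with $\sigma_k$ visits $F_k$ at a positive position.*
2. *We have $w(v,v')\le d_k(v)$. If $v'\notin F_k$, then $w(v,v')+d_k(v')\le d_k(v)$.*
3. *If $\mathrm{val}(v)\le k$, then $\mathrm{val}(v')\le k$.*

*Proof.* Let $\mathrm{val}(\sigma,v)\le k$. The first block of a play from $v$ consistent with $\sigma$ has weight at most $k$ and ends in some $f\in F$. The continuation of $\sigma$ after this block witnesses $\mathrm{val}(f)\le k$. Hence $d_k(v)\le k$. In particular, $d_k(f)\le k$ for all $f\in F_k$. Conversely, if $d_k(v)\le k$, then Player 0 can reach $F_k$ again and again, each time with weight at most $k$. Hence $\mathrm{val}(v)\le k$.

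To construct $\sigma_k$, define sets $X_\xi\subseteq V\times\mathbb N$ by induction on the ordinal $\xi$. A successor $v'$ of $v$ is *$\xi$-good* for $(v,n)$ if $w(v,v')\le n$ and, in addition, $v'\in F_k$ or $(v',n-w(v,v'))\in X_{\xi'}$ for some $\xi'<\xi$. Put $(v,n)$ into $X_\xi$ if $v\in V_0$ and some successor is $\xi$-good, or if $v\in V_1$ and all successors are.

Then $(v,n)$ lies in some $X_\xi$ if and only if $d_k(v)\le n$. Indeed, inside the union of these sets, Player 0 moves to good successors, which decreases the ordinal until $F_k$ is reached. Outside the union, Player 1 can stay outside and avoid $F_k$ as long as the budget $n$ is not exceeded.

For $d_k(v)<\infty$, let $\xi(v)$ be least with $(v,d_k(v))\in X_{\xi(v)}$, and let $\sigma_k$ pick a $\xi(v)$-good successor for this pair. Item 2 is immediate. Along an allowed edge that does not lead to $F_k$, the pair $(d_k,\xi)$ decreases lexicographically, which gives Item 1. Item 3 follows from Item 2 and the equivalence shown first. ∎

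**Remark 2.** Lemma 1 gives $\mathrm{val}(\sigma_k,v)\le k$ whenever $\mathrm{val}(v)\le k$. So Player 0 plays optimally in a limit game by storing the value $k$ of the initial vertex and following $\sigma_k$ in the product. This takes $|V||Q|$ states. It removes the factor $|Q_F|$ from the upper bound of [9], as was expected there.

### 3.2 The Upper Bound

Fix a Büchi game and $m\ge1$, and let $b=(m+1)^{1/m}$. For $0\le i<m$, define

$$K_i=\{0\}\cup\{b^h\mid h\in\mathbb N,\ h\equiv i \pmod m\}.$$

The positive elements of $K_i$ form a geometric sequence with quotient $m+1$. For a vertex $v$ of finite value, let $\kappa_i(v)$ be the least element of $K_i$ that is at least $\mathrm{val}(v)$. The positional strategy $\tau_i$ moves at $v$ like $\sigma_{\kappa_i(v)}$. At vertices of infinite value it is arbitrary.

**Lemma 2.** *If $\mathrm{val}(v)<\infty$, then $\mathrm{val}(\tau_i,v)\le(1+1/m)\,\kappa_i(v)$.*

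*Proof.* Consider a play from $v$ consistent with $\tau_i$. By Lemma 1.3, $\kappa_i$ never increases along it, so it is eventually equal to some constant $k$. From then on, the play is consistent with $\sigma_k$. By Lemma 1.1, it visits $F$ infinitely often.

Now consider a block. The edges of the block whose source has a given threshold $\kappa_i=k$ form a path. They are allowed by $\sigma_k$, no inner vertex of the path is in $F$, and its first vertex $u$ has $d_k(u)\le k$. By Lemma 1.2, the path has weight at most $k$. Summing over the thresholds bounds the weight of the block by

$$\kappa_i(v)\sum_{r\ge0}(m+1)^{-r}=(1+1/m)\,\kappa_i(v).\qquad∎$$

We combine the $\tau_i$ using the memory states $0,\dots,m-1$, which are never updated. If $1\le\mathrm{val}(v)<\infty$, let $h\in\mathbb N$ be least with $\mathrm{val}(v)\le b^h$, and start in state $i=h\bmod m$. Then $\kappa_i(v)=b^h<b\cdot\mathrm{val}(v)$, so

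$$\mathrm{val}(\tau_i,v)\le(1+1/m)\,b\cdot\mathrm{val}(v)=\alpha_m\cdot\mathrm{val}(v).$$

If $\mathrm{val}(v)$ is $0$ or $\infty$, any initial state will do. Thus every Büchi game has an $\alpha_m$-optimal strategy of size $m$, and Remark 1 gives size $ms$ for limit games.

The algorithms of [9, Sections 3.1 and 3.2] compute the values, and for each $k$ a strategy $\sigma_k$ as in Lemma 1, in polynomial time. The thresholds $\kappa_i(v)$ are found by comparing the integers $\mathrm{val}(v)^m$ and $(m+1)^h$. This proves Theorem 1.1 and the sufficiency in Theorem 1.3.

### 3.3 The Lower Bound

We will turn a small near-optimal strategy into a schedule for jobs of increasing lengths $k_i$ on $m$ processors. Job $i$ occupies a set $S_i$ of time slots and has to be finished at about time $\alpha k_{i-1}$. For $\alpha<\alpha_m$, such schedules cannot be long. This is known for jobs that run without interruption [1, 8]. Our sets $S_i$ need not be intervals, so we prove the version we need.

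**Lemma 3.** *Let $m\ge1$, $1\le\alpha<\alpha_m$, and $D\ge1$. There is an $N\ge1$ with the following property. Suppose that $0=k_0<k_1<\dots<k_T$ are integers and $S_1,\dots,S_T$ are sets of positive integers such that*

1. *$|S_i|\ge k_i-D$,*
2. *every element of $S_i$ is at most $\alpha k_{i-1}+D$, and*
3. *no integer lies in more than $m$ of the sets.*

*Then $k_T<N$.*

*Proof.* Items 1 and 2 give $k_i\le\alpha k_{i-1}+2D$. So $k_i$ is bounded in terms of $i$, $\alpha$, and $D$, and it suffices to bound $T$.

Fix $\beta$ with $\alpha<\beta<\alpha_m$. Let $B_i=\lfloor\alpha k_{i-1}+D\rfloor$, and let $r_i=k_i/k_{i-1}$ for $i\ge2$. Since $k_i>k_{i-1}\ge i-1$, there is an $i_0\ge1$, depending only on $\alpha$, $\beta$, and $D$, such that for $i>i_0$

$$1>\frac{|S_i|}{B_i+1}\ge\frac{k_i-D}{\alpha k_{i-1}+D+1}\ge\frac{r_i}{\beta}.$$

On $[0,\beta]$, the function $r^m(1-r/\beta)$ attains its maximum at $r=\beta m/(m+1)$. This maximum is $(\beta/\alpha_m)^m$, which we write as $e^{-\eta}$ with $\eta>0$. Hence, for $i>i_0$,

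$$\sum_{x\in S_i}\frac1x\ \ge\ \int_{B_i+1-|S_i|}^{B_i+1}\frac{dx}{x}\ \ge\ -\ln\Bigl(1-\frac{r_i}{\beta}\Bigr)\ \ge\ m\ln r_i+\eta.$$

Suppose $T>i_0$ and sum over $i_0<i\le T$. Every integer is counted at most $m$ times and is at most $(\alpha+D)k_T$. Therefore

$$m\ln\frac{k_T}{k_{i_0}}+(T-i_0)\,\eta\ \le\ m\bigl(1+\ln((\alpha+D)k_T)\bigr).$$

The terms $m\ln k_T$ cancel and $k_{i_0}$ is bounded. So $T$ is bounded. ∎

Now fix $\alpha>1$ and $s\ge2$, and let $p=s-1$ and $m=m(\alpha)-1$. If $m=0$, let $N=1$. Otherwise $\alpha<\alpha_m$, and we take $N$ from Lemma 3 with $D=\max\{m,2\alpha+1\}$.

The DFA $\mathfrak A_s$ counts modulo $p$. Its states are $0,\dots,p-1$ and $\top$. The state $0$ is initial, and only $\top$ is accepting. The transitions from $q\in\{0,\dots,p-1\}$ are given below, and $\top$ has the same transitions as $0$.

| Color | Next state |
|---|---|
| inc | $q+1 \bmod p$ |
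| idle | $q$ |
| reset | $\top$ |
| check | $\top$ if $q=0$, and $q$ otherwise |

For each $x\in\{1,\dots,N\}$, the arena contains a path called *corridor $x$*:

$$e_x\to u_{x,1}\to g_{x,1}\to u_{x,2}\to g_{x,2}\to\cdots\to g_{x,px-1}\to u_{x,px}.$$

It has two further vertices $t$ and $z$, and the following further edges:

- *jumps* $u_{x,j}\to g_{y,j'}$ for all $y<x$ and all $j,j'$;
- *escapes* $g_{x,j}\to e_{x+1}$ for all $x<N$ and all $j$;
- the edges $u_{x,j}\to t$ for all $x,j$, and $t\to t$, $t\to z$, and $z\to z$.

Player 1 owns the $u$-vertices and Player 0 owns all others. All weights are $1$. The $u$-vertices and $t$ have color inc, the $g$-vertices have color idle, the $e$-vertices have color reset, and $z$ has color check.

Intuitively, Player 0 should stay in her corridor, since escaping leads to a longer one. After a jump, however, she should escape at once.

**Lemma 4.** *We have $\mathrm{val}(e_x)\le2p(x+1)$ for every $x$.*

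*Proof.* At a $g$-vertex, Player 0 escapes if and only if the last move was a jump. At $t$, she loops until the DFA is in state $0$ and then moves to $z$.

A jump from corridor $y$ followed by an escape leads to some $e_{y'}$ with $y'\le y$. So every block other than the loop at $z$ starts at some $e_y$ with $y\le x$. It runs along corridor $y$ for at most $2py-1$ moves. It then ends after two more moves (a jump and an escape) or after at most $p+1$ more moves (through $t$ to $z$). ∎

Let $\sigma$ be an $\alpha$-optimal strategy implemented by a memory structure with state set $M$. Call a play prefix *legal* if it starts at some $e_x$ and is consistent with $\sigma$. For $0\le q<p$, let $M_q$ be the set of memory states reached by legal prefixes that end in a $u$-vertex and lead $\mathfrak A_s$ to $q$.

**Lemma 5.** *The sets $M_q$ are pairwise disjoint.*

*Proof.* Suppose two such prefixes reach the same memory state but different states of $\mathfrak A_s$. Let Player 1 extend both by $t$. The memory states still agree, so $\sigma$ continues both in the same way. If it stays at $t$ forever, no further prefix is accepted. If it moves to $z$, the counter is nonzero at that moment in one of the two plays, and no further prefix of that play is accepted. So some play from an $e$-vertex that is consistent with $\sigma$ has value $\infty$. By Lemma 4, this contradicts $\alpha$-optimality. ∎

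**Lemma 6.** *We have $|M_q|\ge m+1$ for every $q$.*

*Proof.* Let $k_0=0$. Given $k_{i-1}<N$, start a play at $e_{k_{i-1}+1}$ in which Player 0 follows $\sigma$ and Player 1 only moves along corridors. Every escape increases the number of the corridor, and corridor $N$ has no escapes. So the play eventually runs through a whole corridor $k_i>k_{i-1}$, from $e_{k_i}$ to its last vertex. We call this part of the play *traversal $i$*. This defines $k_1<\dots<k_T=N$.

During traversal $i$, the DFA is in state $j\bmod p$ at $u_{k_i,j}$. So exactly $k_i$ of the $u$-vertices are visited with DFA state $q$. We name them $(i,1),\dots,(i,k_i)$, in order, and call these pairs *nodes*. Let $\mu(i,a)\in M_q$ be the memory state at $(i,a)$ during traversal $i$. In particular $M_q$ is nonempty, which settles the case $m=0$. Now let $m\ge1$ and assume $|M_q|\le m$.

We define a directed graph on the nodes. For $a'<k_{i'}$, there is an arc from $(i,a)$ to $(i',a'+1)$ if

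$$(i',a')=(i,a),\qquad\text{or}\qquad i'<i\ \text{ and }\ \mu(i',a')=\mu(i,a).$$

This graph is acyclic. Let $H(i,a)$ be the number of nodes on a longest path starting at $(i,a)$.

Player 1 can follow every arc. Suppose a legal prefix ends at $(i,a)$ with memory state $\mu(i,a)$, and let $(i',a')$ be as above. He moves to the vertex $g$ that follows $(i',a')$ in its corridor, which is a corridor move or a jump. The memory state becomes $\mathrm{upd}(\mu(i',a'),g)$, exactly as in traversal $i'$. Here we use that the memory reads vertices. If he now moves along the corridor, the play copies traversal $i'$. It reaches $(i',a'+1)$ with memory state $\mu(i',a'+1)$.

Following an arc takes $2p$ moves and shows only the colors inc and idle, so no prefix is accepted on the way. With Lemma 4, we obtain

$$2p\,(H(i,a)-1)\ \le\ \mathrm{val}(\sigma,e_{k_{i-1}+1})\ \le\ \alpha\cdot2p\,(k_{i-1}+2).$$

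Hence $H(i,a)\le\alpha k_{i-1}+D$.

Call $(i,a)$ *repeated* if $\mu(i,a)=\mu(i,a'')$ for some $a''>a$, and let

$$S_i=\{H(i,a)\mid (i,a)\text{ is repeated}\}.$$

At most $m$ nodes of traversal $i$ are not repeated, and $H(i,a)$ decreases strictly with $a$. So $|S_i|\ge k_i-m$. Thus the sets $S_i$ satisfy Items 1 and 2 of Lemma 3.

For Item 3, let $(i,a)$ be repeated, with witness $a''>a$. Let $i'<i$ and $\mu(i',a')=\mu(i,a)$. By the definition of the arcs, every successor of $(i',a')$ is also a successor of $(i,a'')$. Hence

$$H(i,a)>H(i,a'')\ge H(i',a').$$

So repeated nodes from different traversals that have the same $H$-value carry different memory states. As $|M_q|\le m$, no integer lies in more than $m$ of the sets $S_i$. Lemma 3 now gives $k_T<N$, a contradiction. ∎

Lemmata 5 and 6 yield $|M|\ge(m+1)p=m(\alpha)(s-1)$, which is Theorem 1.2. For $s=2$, a prefix is accepted if and only if it ends in $z$ or in an $e$-vertex. The game is then a Büchi game, which completes the proof of Theorem 1.3.

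### 3.4 Games without an Opponent

Above, Player 1 chooses his jumps knowing $\sigma$. To prove Theorem 2, we let the initial vertex encode such choices.

Define an infinite Büchi game with $V_1=\emptyset$ whose vertices are the following finite terms:

- $z$, which is in $F$ and has a loop of weight $0$;
- $[v]$ for a term $v$, which is in $F$ and has an edge of weight $0$ to $v$;
- $\mathrm{pay}(n,v)$ for $n\in\mathbb N$ and a term $v$, which has an edge of weight $n$ to $v$;
- $\mathrm{or}(v,v')$ for terms $v,v'$, which has edges of weight $0$ to $v$ and to $v'$.

Terms of the last two kinds are not in $F$. Every term has at most two successors and reaches only finitely many terms.

*Proof of Theorem 2.* Suppose every finite Büchi game with $V_1=\emptyset$ has a positional $\alpha$-optimal strategy. The positional strategies of the term game form a product of finite sets, which is compact. For each term $v$, the condition $\mathrm{val}(\sigma,v)\le\alpha\cdot\mathrm{val}(v)$ depends on finitely many coordinates. Any finitely many of these conditions concern a finite subgame and can therefore be met together. So some positional $\sigma$ meets all of them.

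For integers $k\ge1$, let

$$A(k)=\max\{\mathrm{val}(\sigma,v)\mid\mathrm{val}(v)\le k\}.$$

Then $A(k)\le\alpha k$, and the term $\mathrm{pay}(k,z)$ shows $A(k)\ge k$. So $A$ is nondecreasing and unbounded. Let $k_1<k_2<\cdots$ list all $k$ with $A(k)<A(k+1)$, and let $k_0=0$. Then

$$A(k_i)=A(k_{i-1}+1)\le\alpha(k_{i-1}+1).$$

For $i\ge1$, choose a term $y_i$ with $\mathrm{val}(y_i)\le k_i+1$ and $\mathrm{val}(\sigma,y_i)>A(k_i)$. Define

$$x_0=z,\qquad x_i=\mathrm{or}\bigl(\mathrm{pay}(k_i,x_{i-1}),\ [y_i]\bigr).$$

We have $\mathrm{val}(x_i)\le k_i$. Indeed, Player 0 can pay $k_i$ and then, if $i>1$, move from $x_{i-1}$ to $[y_{i-1}]$, which is in $F$ and has value at most $k_{i-1}+1\le k_i$.

It follows that $\mathrm{val}(\sigma,x_i)\le A(k_i)$, so $\sigma$ does not move from $x_i$ to $[y_i]$. As this holds for all $i$, the first block of the play from $x_i$ has weight

$$k_1+\dots+k_i\le A(k_i)\le\alpha k_{i-1}+\alpha.$$

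Let $S_i$ be the set of integers in the interval $(k_1+\dots+k_{i-1},\ k_1+\dots+k_i]$. These sets satisfy the hypotheses of Lemma 3 with $m=1$ and $D=\alpha$, for every $T$. This is impossible, as $\alpha<4=\alpha_1$. ∎

### 3.5 Memory Structures That Read Edges

A memory that reads edges knows the previous vertex when it is updated. Hence, the meaning of a memory state may depend on the vertex. We attach a short list of thresholds to each vertex and store a position in that list. After each move, the threshold is rounded down to an entry of the new list. A potential function pays for all roundings within a block.

Fix a Büchi game, and let $n=2^R$ be the power of two with $3/\varepsilon\le n<6/\varepsilon$. For $h\in\mathbb N$, let $\theta_h=2^{h/n}$. For a vertex $v$ of finite value, let $\ell(v)$ be the least $h$ with $\mathrm{val}(v)\le\theta_h$.

The *order* $\nu(j)$ of $j\in\mathbb N$ is the largest $r\le R$ such that $2^r$ divides $j$. For $h\le j$, define the penalty

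$$P(h,j)=\frac{\theta_h}{n\cdot2^{\max\{\nu(i)\ \mid\ h\le i\le j\}}}.$$

For $j\ge\ell(v)$, define the potential

$$\Phi_j(v)=\min_{\ell(v)\le h\le j}\bigl(d_{\theta_h}(v)+P(h,j)\bigr),$$

and let $h(v,j)$ be the least $h$ attaining the minimum. The potential is positive and nonincreasing in $j$. By Lemma 1,

$$\Phi_{\ell(v)}(v)\le(1+1/n)\,\theta_{\ell(v)}.\tag{1}$$

Call an index $j\ge\ell(v)$ *critical* at $v$ if $j=\ell(v)$ or $\Phi_j(v)<\Phi_{j-1}(v)$. The penalties are chosen so that a critical index of small order is soon followed by a large drop of the potential. This keeps the number of critical indices small.

**Lemma 7.** *Fewer than $10n$ indices are critical at any vertex of finite value.*

*Proof.* Fix $v$, and write $\ell=\ell(v)$ and $\Phi_j=\Phi_j(v)$. By (1), $\Phi_\ell\le2\theta_\ell$.

Let $j$ be critical of order $r$, and let $h=h(v,j)$. We claim that

$$P(h,j)=\frac{\theta_h}{n2^r}\qquad\text{and}\qquad h>j-2^r.\tag{2}$$

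This is clear if $h=j$. If $h<j$, then $\Phi_j<\Phi_{j-1}$ forces $P(h,j)<P(h,j-1)$. So all of $h,\dots,j-1$ have order less than $r$. As $j-2^r$ is a multiple of $2^r$, both claims follow.

Now let $j_1<\dots<j_y$ be critical indices of the same order $r$, and let $h_i=h(v,j_i)$. We show that $y<(2r+3)\,n/2^r$.

First let $r<R$. The $j_i$ are odd multiples of $2^r$, so $j_{i+1}\ge j_i+2^{r+1}$. Together with (2) and $h_1,j_1\ge\ell$, this gives $h_i\ge\ell+(i-1)2^r$. The index $j_i+2^r$ has order at least $r+1$, so passing to it at least halves the penalty of $h_i$. With $\gamma=2^{2^r/n}$, we obtain

$$\Phi_{j_i}-\Phi_{j_i+2^r}\ \ge\ \frac{\theta_{h_i}}{n2^{r+1}}\ \ge\ \frac{\theta_\ell\,\gamma^{i-1}}{n2^{r+1}}.$$

These drops occur on disjoint intervals, so their sum is at most $2\theta_\ell$. Thus $(\gamma^y-1)/(\gamma-1)\le n2^{r+2}$. Since $2^x\le1+x$ on $[0,1]$, we have $\gamma-1\le2^r/n$. Hence $\gamma^y\le1+2^{2r+2}<2^{2r+3}$, which is the desired bound.

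Now let $r=R$. The $j_i$ are multiples of $n$, so (2) gives $h_y>\ell+(y-2)n$. Therefore

$$\frac{2^{y-2}\theta_\ell}{n^2}<P(h_y,j_y)\le\Phi_{j_y}\le2\theta_\ell.$$

This gives $y<2R+3$, which is again the desired bound.

In total, there are fewer than $n\sum_{r\ge0}(2r+3)2^{-r}=10n$ critical indices. ∎

We define a strategy $\sigma$ that maintains an index $j$ that is critical at the current vertex $v$. Initially $j=\ell(v)$. Player 0 moves like $\sigma_{\theta_h}$ for $h=h(v,j)$. By Lemma 1.3, the next vertex $v'$ satisfies $\ell(v')\le h\le j$, whichever player moves. The new index $j'$ is

- $\ell(v')$, if $v'\in F$;
- the largest index that is at most $j$ and critical at $v'$, if $v'\notin F$.

The memory stores only the position of $j$ in the increasing list of indices critical at $v$. Given the edge $(v,v')$, the update function recovers $j$ and computes the position of $j'$ at $v'$.

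Plays starting at a vertex of value $0$ or $\infty$ use one extra memory state, which is never left and in which Player 0 follows $\sigma_0$. By Lemma 7, the size of $\sigma$ is at most $10n<60/\varepsilon$.

**Lemma 8.** *The strategy $\sigma$ is $(1+\varepsilon)$-optimal.*

*Proof.* From vertices of value $0$ or $\infty$, the strategy $\sigma_0$ is optimal. So consider a play consistent with $\sigma$ from a vertex $v_0$ with $1\le\mathrm{val}(v_0)<\infty$. The index never increases along it.

Consider a move from $v$ with index $j$ to $v'$ with index $j'$, and let $h=h(v,j)$. By Lemma 1.2, $w(v,v')\le d_{\theta_h}(v)\le\Phi_j(v)$. If $v'\notin F$, then moreover

$$\Phi_{j'}(v')=\Phi_j(v')\le d_{\theta_h}(v')+P(h,j)\le\Phi_j(v)-w(v,v').\tag{3}$$

Suppose the play visits $F$ only finitely often. Then the index is eventually some constant $j$, and (3) applies to all later moves. The potentials lie in $\mathbb N+\{P(0,j),\dots,P(j,j)\}$, which has only finitely many elements below any bound. So the potential is eventually constant too. From then on, (3) holds with equality, which implies $h(v',j)\le h(v,j)$. Hence $h$ is eventually constant, and a suffix of the play is consistent with $\sigma_{\theta_h}$. By Lemma 1.1, this suffix visits $F$ again, a contradiction.

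Every block starts at a vertex $v$ with index $\ell(v)\le\ell(v_0)$. We apply (3) to all its moves but the last, and the bound $w(v,v')\le\Phi_j(v)$ to the last. Together with (1), this bounds the weight of the block by

$$\Phi_{\ell(v)}(v)\le(1+1/n)\,\theta_{\ell(v_0)}\le(1+1/n)^2\,\mathrm{val}(v_0)\le(1+\varepsilon)\,\mathrm{val}(v_0).\qquad∎$$

Lemma 8 and Remark 1 prove the upper bound of Theorem 3. The lower bound follows from the argument of [9, Example 5], which we adapt.

**Example 2.** Take the arena of Example 1 with $n=\lfloor1/(2\varepsilon)\rfloor$ and add a loop of weight $0$ at $t$. Color the $v_j$ by idle, $t$ by inc, and the $z_i$ by check, and use the DFA $\mathfrak A_s$. We still have $\mathrm{val}(v_j)=n+j$.

Since $\varepsilon(n+j)<1$, a $(1+\varepsilon)$-optimal strategy must lead from $v_j$ to $z_j$. On the way, it must visit $t$ at least $s-1$ times, to bring the counter back to $0$. At $t$, the memory state determines the rest of the play, also for edge-reading strategies. The remaining plays at these visits are pairwise different. So there are at least $n(s-1)$ memory states.

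## 4 Near-Optimal Strategies in Infinite Arenas

The definitions of Section 2 apply verbatim to infinite arenas. There, optimal finite-state strategies need not exist.

**Example 3.** Take the disjoint union of the Büchi games of Example 1 over all $n\ge1$. It is finitely branching and all its values are finite. An optimal strategy needs at least $n$ memory states for every $n$, whether it reads vertices or edges.

On the other hand, the proofs of Lemmata 1, 2, 7, and 8 use neither finiteness nor finite branching. Any fixed relative tolerance therefore makes finite memory sufficient.

**Corollary 1.** *Consider a game on an arbitrary arena with weights in $\mathbb N$ whose DFA has $s$ states. For every $m\ge1$, it has an $\alpha_m$-optimal strategy of size $ms$. For $0<\varepsilon\le1/2$, it has a $(1+\varepsilon)$-optimal edge-reading strategy of size at most $60s/\varepsilon$.*

This is an existence statement only. Also, it imposes no condition at vertices of infinite value, which in infinite arenas may still be winning in the qualitative sense [9, Section 4].

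## 5 Related Work

The closest work is that of Murano, Rubin, and Zimmermann [9], from which we take the model, the algorithms for computing values, and the game behind Examples 1 to 3. Their bounds concern exactly optimal strategies and grow with the arena.

Chatterjee and Fijalkow [3] show that positional strategies suffice to enforce a fixed bound on the distance between Büchi vertices. They also merge countably many positional strategies by always following the one of least applicable index. The strategies $\tau_i$ use this classical device. For prefix-independent conditions the switches are free, whereas here their cost determines the factor.

Weinert and Zimmermann [10] exhibit a gradual tradeoff between memory and cost in a family of parity games with costs. There the initial vertex is fixed, and memory is needed to track several open requests. Fijalkow, Horn, Kuperberg, and Skrzypczak [6] prove that in games with counters, bounded memory cannot be obtained at the price of any function of the value. This holds even for one counter and finite arenas. Limit games can be seen as one-counter games in which the resets coincide with the accepting visits.

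Geometric thresholds and the constant four are folklore in online bidding; see Chrobak, Kenyon, Noga, and Young [4], whose randomized lower bound also uses harmonic weights. The constant $\alpha_m$ and the round-robin distribution of the powers of $(m+1)^{1/m}$ come from Bernstein, Perkins, Zilberstein, and Finkelstein [1]. López-Ortiz, Angelopoulos, and Hamel [8] prove optimality in a more general scheduling model. What Lemma 6 adds is the extraction of a schedule from an arbitrary finite-state strategy.

Storing a position in a list that depends on the current vertex also underlies the bounds on memory in terms of antichains by Colcombet, Fijalkow, and Horn [5] and by Casares and Ohlmann [2]. In Subsection 3.5, the work lies in finding penalties that keep these lists short. Kozachinskiy [7] compares memory that reads edges with memory that reads only colors. Theorems 1 and 3 show a gap even when the weaker memory sees the whole target vertex.

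## 6 Conclusion

In weighted limit games with nonnegative weights, the memory needed to play within a fixed factor $\alpha>1$ of the optimum is bounded independently of the arena. For Büchi specifications and memory that reads vertices, we have determined the worst-case tradeoff exactly. For a DFA with $s$ states, our bounds differ by the factor $s/(s-1)$. For memory that reads edges, they differ by a constant factor.

Several questions remain open. We do not know the exact factor for $m\ge2$ memory states if the memory reads edges, or if the arena has no vertices of Player 1. Also, all our bounds are worst-case bounds. It would be useful to know how hard it is to find the best strategy of a given size for a given game.
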